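# Convergence of the Approximate Best Response Gradient via Weighted Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium learning is useful in large auctions only if it stays fast as bidders are added. Huang et al. (2025) introduced the Approximate Best Response Gradient method for this purpose. Their main theorem states that, in a symmetric first-price auction, it converges locally to the Bayesian Nash Equilibrium (BNE) at a linear rate independent of the number $n$ of bidders. We give a short, self-contained proof. The approximate best response rescales an affine residual by a weight between $v/2$ and $2$, where $v$ is the bidder's value, and every such update contracts one fixed quadratic function. The argument needs no linearization, eigenvalues or remainder estimates. It yields explicit constants for all $n\ge2$ on a neighborhood of radius $1/(2n)$. The same representation recovers the rates of the best response gradient and the utility gradient.

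## 1. Introduction

Auctions allocate advertising slots, spectrum and many other goods, and their outcomes are usually predicted through the BNE (Krishna, 2010). Closed-form equilibria are rare, so bidding strategies are often trained by gradient methods (Bichler et al., 2021; Kohring et al., 2023).

Huang et al. (2025) studied how this training scales. With uniform values and a shared affine strategy, they found that ascending the utility takes order $n^2\log\frac1d$ steps to come within distance $d$ of the BNE. Their alternative moves each bid toward a Newton approximation of the best response (BR). Their main result, Theorem 4.5, gives it a local rate of $\mathcal O(\log\frac1d)$.

To our knowledge, theirs is the only earlier proof of this result. It integrates two rational functions in closed form, expands the answers near the BNE, and drops the higher-order terms. It then relies on the eigenvalues of a nonsymmetric matrix analyzed for a preceding theorem. A fully detailed version of that route must also control the dropped terms and find a norm compatible with both the matrix and the projection.

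We instead bound the Newton step for each value *before* taking expectations. The only integral left to evaluate is that of a cubic polynomial. Table 1 compares the two arguments.

*Table 1. Two proofs of the bidder-independent local rate.*

| | Huang et al. (2025), App. C.4 | This paper, App. C.1 |
|---|---|---|
| Update analyzed | Linearized | Exact, with projection |
| Integrands | Two rational functions | One cubic |
| Source of contraction | Eigenvalues, from an earlier proof | A sum of squares |
| Radius used | $\mathcal O(1/n^2)$ | $1/(2n)$ |
| Bidders | $n>2$ | $n\ge2$ |

This paper makes two contributions:

- We prove the main theorem, with explicit constants, from two derivatives, the Cauchy–Schwarz inequality and one polynomial identity (Theorem 4.1).
- We obtain the two companion rates by changing the weight (Theorems 4.2 and 4.3). The main proof uses neither of them.

## 2. Preliminaries

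### 2.1. Auction Game and Equilibrium

We work in the setting of Assumption 3.1 of Huang et al. (2025).

**Assumption 2.1.** A first-price auction has $n\ge2$ risk-neutral bidders with independent $U[0,1]$ values. All of them use $\beta_\theta(v)=wv+c$, where $\theta=(w,c)^\top\in\mathbb R_+^2$.

Put $\rho=\frac{n-1}{n}\in[\frac12,1)$. The symmetric BNE is $\theta^*=(\rho,0)^\top$ (Krishna, 2010). If $w>0$, a bidder with value $v$ who bids $b$ has *ex-interim* utility

$$
\bar u(b)=(v-b)\Big(\frac{b-c}{w}\Big)^{n-1},\qquad c\le b\le c+w. \tag{1}
$$

The utility is $0$ below this interval and $v-b$ above it. Primes denote derivatives in $b$ with the opponents held fixed. Expectations are over $v\sim U[0,1]$, and we ignore the null set $\{0,1\}$.

### 2.2. Gradient-Based Learning

Each method considered here has the form

$$
\theta^{t+1}=\operatorname{Proj}\big(\theta^t-\alpha g(\theta^t)\big),\qquad g(\theta)=\mathbb E\big[D(v)\,(v,1)^\top\big], \tag{2}
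$$

where $\operatorname{Proj}$ replaces negative coordinates by zero. The methods differ in the displacement $D$. With derivatives evaluated at $b=\beta_\theta(v)$, they are as follows.

- **Utility gradient:** $D=-\bar u'$.
- **BR gradient:** $D=\beta_\theta(v)-\mathrm{br}(v)$, where $\mathrm{br}$ is the best-response target.
- **Approximate BR gradient:** $D=\bar u'/\bar u''$ if $\bar u''<0$. Otherwise $D=-\gamma\bar u'$ for a fixed $\gamma>0$.

## 3. Gradients as Weighted Residuals

### 3.1. The Weight of the Newton Step

Write $\delta=w-\rho$, and define the *residual* and the *potential*

$$
r(v)=\delta v+\rho c,\qquad V(\theta)=\delta^2+\rho c^2 .
$$

Since $\frac12\le\rho<1$,

$$
\tfrac12\|\theta-\theta^*\|^2\le V(\theta)\le\|\theta-\theta^*\|^2. \tag{3}
$$

Hence the region $\mathcal E=\{\theta\in\mathbb R^2_+:V(\theta)\le\frac1{4n^2}\}$ contains the neighborhood

$$
\mathcal N=\Big\{\theta\in\mathbb R_+^2:\|\theta-\theta^*\|\le\frac1{2n}\Big\}.
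$$

**Lemma 3.1 (Newton Weight).** *For $w>0$ and $0<v<1$, the derivatives at $b=\beta_\theta(v)$ are*

$$
\bar u'=-\frac nw v^{n-2}\,r,\qquad \bar u''=-\frac nw v^{n-2}\,h,\qquad\text{where } h=1+\frac{(n-2)\,r}{wv}. \tag{4}
$$

*Every $\theta\in\mathcal E$ satisfies $w\ge\frac14$ and $\frac12\le h\le\frac2v$.*

The factor $v^{n-2}$ hides low values from the utility gradient. It cancels in the Newton step $\bar u'/\bar u''=r/h$, leaving a weight $1/h$ whose bounds do not involve $n$.

### 3.2. Descent for an Arbitrary Weight

The coefficient $\rho$ in $V$ is chosen so that $\frac12\langle\nabla V,(v,1)^\top\rangle=r(v)$. For this reason, one potential serves all nonnegative weights.

**Lemma 3.2 (Weighted Descent).** *Let $\theta\in\mathbb R_+^2$ and $\alpha>0$. Suppose $D=qr$ for a function $q\ge0$, possibly depending on $\theta$, with $\alpha\,\mathbb E[q]\le\frac12$. Then the next iterate $\theta^+$ of (2) satisfies*

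$$
V(\theta^+)\le V(\theta)-\alpha\,\mathbb E[qr^2].
$$

## 4. Convergence Rates

### 4.1. Convergence Rate of Approximate BR Gradient

The two lemmas give Theorem 4.5 of Huang et al. (2025) in explicit form.

**Theorem 4.1 (Approximate BR Gradient Rate).** *Under Assumption 2.1, let $\theta^0\in\mathcal N$ and $0<\alpha\le\frac14$. The approximate BR gradient iterates satisfy*

$$
\|\theta^t-\theta^*\|^2\le2\Big(1-\frac{\alpha}{144}\Big)^t\|\theta^0-\theta^*\|^2\qquad\text{for all }t\ge0.
$$

*In particular, for $\alpha=\frac14$ and $0<d<1$, we have $\|\theta^t-\theta^*\|\le d$ whenever $t\ge1152\log\frac1d$, for every $n\ge2$.*

The radius is within a factor of two of the largest one on which the second-order rule always applies. Indeed, for $n\ge3$, the point $(\frac{n-2}n,0)^\top$ lies at distance $\frac1n$ from $\theta^*$ and has $h\equiv0$.

Algorithm 1 of Huang et al. adds a test $|\bar u'|\le\tau$, for a tolerance $\tau>0$, before using the second-order rule. Theorem 4.1 also holds for that variant if, in addition, $\|\theta^0-\theta^*\|\le\frac{\tau}{8n}$ (Remark C.1).

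### 4.2. Convergence Rate of BR Gradient

For their Theorem 4.4, Huang et al. take the best response to be the stationary bid $b^\circ(v)=\rho v+c/n$. When $b^\circ$ exceeds the highest opposing bid $w+c$, the utility is in fact maximized at $w+c$. We cover both targets.

**Theorem 4.2 (BR Gradient Rate).** *Under Assumption 2.1, let $0<\alpha\le\frac12$. The BR gradient iterates satisfy*

$$
\|\theta^t-\theta^*\|^2\le2\Big(1-\frac\alpha{72}\Big)^t\|\theta^0-\theta^*\|^2
$$

*in each of the following cases:*

1. *The target is $\mathrm{br}=b^\circ$, and $\theta^0\in\mathbb R_+^2$ is arbitrary.*
2. *The target is the exact maximizer $\mathrm{br}=\min\{b^\circ,w+c\}$, and $\theta^0\in\mathcal N$.*

The second case needs some restriction on $\theta^0$, because no maximizer exists when $w=0$ and $v>c$.

### 4.3. Convergence Rate of Utility Gradient

The utility gradient has weight $\frac nwv^{n-2}$, which concentrates near $v=1$ and barely distinguishes slope from intercept. This produces the quadratic rate in Theorem 4.2 of Huang et al. The lower bound below uses their initial point and covers the step sizes in their proof.

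**Theorem 4.3 (Utility Gradient Rate).** *Under Assumption 2.1, put $\varepsilon=\frac1{n(n+1)}$. The utility gradient iterates satisfy the following.*

1. *If $\theta^0\in\mathcal N$ and $0<\alpha\le\frac1{16}$, then $\|\theta^t-\theta^*\|^2\le2(1-\alpha\varepsilon/3)^t\|\theta^0-\theta^*\|^2$.*
2. *If $n\ge3$, $\theta^0=(\frac{n-2}n,\frac1{n+1})^\top$ and $0<\alpha\le\frac{n-2}n$, then $\|\theta^t-\theta^*\|\ge(1-\varepsilon)^t/(n+1)$.*

*Thus $\mathcal O(n^2\log\frac1d)$ steps suffice in the first case with $\alpha=\frac1{16}$. In the second case, at least $\frac12n^2\log\frac1d$ steps are needed when $d\le(n+1)^{-2}$.*

## 5. Conclusion

The three methods apply different weights to the same affine residual, and they decrease the same potential. For the approximate BR gradient, the weight lies between $v/2$ and $2$ near the BNE. That bound accounts for the bidder-independent rate.

## A. Related Work

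**Learning via Approximate Best Response:** The closest work is Huang et al. (2025). The approximate BR method, the three rate statements, the neighborhood $\mathcal N$ and the target $b^\circ$ come from that paper. It also contains the derivatives (4) in expanded form, and its Proposition 3.2 expands the squared Euclidean distance to study the utility gradient. What we add is the pointwise bound on the Newton weight and a potential matched to the residual.

**Gradient Dynamics in Auction Games:** Bichler et al. (2023) showed that first-price auctions violate monotonicity and the Minty condition in function space. Bichler et al. (2026) nevertheless proved global convergence of symmetric gradient play by a sup-norm comparison argument. Their dynamics follow each type's own gradient, whereas (2) couples the types through shared parameters. Ahunbay et al. (2026) and Bürgermeister et al. (2026) study time averages in discretized auctions. We use no result from these papers.

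**Quadratic Potentials:** The calculation in Lemma 3.2 is the standard squared-distance argument for projected gradient descent (Bubeck, 2015). Applying it to regression on a moving target is familiar from temporal-difference learning (Tsitsiklis & Van Roy, 1997). In particular, Bhandari et al. (2018) bound both the progress and the size of an update by one weighted squared error, as we do. Our lower bound uses the classical row-sum estimate for nonnegative matrices.

## B. Limitations and Future Directions

**Theoretical Scope:** Like the original theorem, ours concerns uniform values, shared affine strategies and exact expectations. It does not model sampling, density estimation, or the warm-up and numerical curvature cutoff used in the original experiments. General bid functions would likely need a different potential, since weighted Minty conditions fail for them (Bichler et al., 2026, Proposition 2.8).

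**Constants:** We chose the step sizes and contraction factors to keep the proofs short. They are not sharp.

## C. Proofs

### C.1. Convergence Analysis on Approximate BR Gradient

This subsection contains the entire proof of the main theorem.

*Proof of Lemma 3.1.* Differentiating (1) gives, for $c<b<c+w$,

$$
\bar u'(b)=-\frac nw\Big(\frac{b-c}w\Big)^{n-2}\Big(b-\rho v-\frac cn\Big). \tag{5}
$$

At $b=wv+c$, the two expressions in parentheses equal $v$ and $r$. This gives the first formula in (4), and the product rule applied to (5) gives the second.

On $\mathcal E$ we have $|\delta|\le\frac1{2n}$ and $0\le\rho c\le\frac1{2n}$. Hence $w\ge\frac{n-3/2}{n}\ge\frac14$, and $k:=\frac{n-2}{w}$ lies in $[0,n]$. Therefore

$$
\frac12\;\le\;h=1+k\delta+\frac{k\rho c}{v}\;\le\;\frac32+\frac1{2v}\;\le\;\frac2v. \qquad\square
$$

*Proof of Lemma 3.2.* Write $g_1=\mathbb E[qrv]$ and $g_2=\mathbb E[qr]$. The coordinates of $\theta^*$ are nonnegative, so projection moves neither coordinate farther from its equilibrium value. Thus

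$$
V(\theta^+)\le(\delta-\alpha g_1)^2+\rho(c-\alpha g_2)^2
=V(\theta)-2\alpha\,\mathbb E[qr^2]+\alpha^2(g_1^2+\rho g_2^2),
$$

where we used $\delta g_1+\rho cg_2=\mathbb E[qr^2]$. By Cauchy–Schwarz, each $g_j^2\le(\mathbb E[q|r|])^2\le\mathbb E[q]\,\mathbb E[qr^2]$. Since $2\alpha\,\mathbb E[q]\le1$, the last term is at most $\alpha\,\mathbb E[qr^2]$. $\square$

*Proof of Theorem 4.1.* Put $s=\rho c$, so that $r=\delta v+s$ and $V\le\delta^2+2s^2$. For every $\theta$,

$$
\begin{aligned}
72\,\mathbb E[vr^2]&=18\delta^2+48\delta s+36s^2\\
&=\delta^2+2s^2+(3\delta+4s)^2+2(2\delta+3s)^2\;\ge\;V(\theta).
\end{aligned}\tag{6}
$$

Let $\theta\in\mathcal E$. By Lemma 3.1, $\bar u''<0$ for all $v\in(0,1)$. Hence $D=qr$ with $q=1/h\in[v/2,2]$. As $\alpha\le\frac14$, Lemma 3.2 and (6) give

$$
V(\theta^+)\le V(\theta)-\frac\alpha2\,\mathbb E[vr^2]\le\Big(1-\frac\alpha{144}\Big)V(\theta).
$$

In particular $\theta^+\in\mathcal E$. Starting from $\theta^0\in\mathcal N\subseteq\mathcal E$, the inequality therefore holds at every step, and (3) gives the stated bound. For $\alpha=\frac14$, that bound is at most $e^{-t/576}$, so $1152\log\frac1d=\boxed{\mathcal O(\log\tfrac1d)}$ steps suffice. $\square$

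**Remark C.1.** On $\mathcal E$ we have $|r|\le2\sqrt V$ and $w\ge\frac14$, so (4) gives $|\bar u'|\le8n\sqrt V$. If $\|\theta^0-\theta^*\|\le\frac\tau{8n}$, the test $|\bar u'|\le\tau$ passes initially. It then passes at every step, because $V$ does not increase.

### C.2. Convergence Analysis on BR Gradient

*Proof of Theorem 4.2.* In the first case $D=\beta_\theta-b^\circ=r$. Lemma 3.2 with $q=1$, together with (6), gives $V(\theta^+)\le(1-\frac\alpha{72})V(\theta)$ on all of $\mathbb R_+^2$.

For the second case, let $\theta\in\mathcal E$. We first check that the target is a maximizer. If $v>c$, then by (5) the utility increases from $b=c$ to $\min\{b^\circ,w+c\}$ and decreases afterwards. If $v\le c$, no bid earns positive utility, and $b^\circ\le c$ earns zero.

The displacement is now $D=\max\{r,-w(1-v)\}$. If $r\ge0$, then $D=r$. If $r<0$, then $r\ge-|\delta|\ge-\frac14\ge-w$, so $r\le D\le(1-v)r$. In both cases $D=qr$ with $1-v\le q\le1$. With $s=\rho c$,

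$$
\begin{aligned}
72\,\mathbb E[(1-v)r^2]&=6\delta^2+24\delta s+36s^2\\
&=\delta^2+7s^2+(2\delta+5s)^2+(\delta+2s)^2\;\ge\;V(\theta).
\end{aligned}
$$

Lemma 3.2 again gives $V(\theta^+)\le(1-\frac\alpha{72})V(\theta)$, so $\theta^+\in\mathcal E$. Induction and (3) complete both cases. $\square$

### C.3. Convergence Analysis on Utility Gradient

By (4), $D=qr$ with $q=\frac nwv^{n-2}$. Integrating, and using $\frac n{n+1}=\rho+\varepsilon$, we get

$$
g=\frac1w\big((\rho+\varepsilon)\delta+\rho c,\;\delta+c\big)^\top. \tag{7}
$$

*Proof of Theorem 4.3 (Part 1: upper bound).* On $\mathcal E$ we have $\frac14\le w\le1$, so $\mathbb E[q]=\frac1{\rho w}\le8$. The inequality $c^2\le2\delta^2+2(\delta+c)^2$ gives $V\le3\delta^2+2\rho(\delta+c)^2$. By (7),

$$
\mathbb E[qr^2]=\delta g_1+\rho cg_2=\frac{\varepsilon\delta^2+\rho(\delta+c)^2}{w}\ge\frac\varepsilon3V(\theta).
$$

Lemma 3.2 yields $V(\theta^+)\le(1-\alpha\varepsilon/3)V(\theta)$. Induction and (3) give the bound, and hence the rate $\boxed{\mathcal O(n^2\log\tfrac1d)}$. $\square$

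*Proof of Theorem 4.3 (Part 2: lower bound).* Put $a=-\delta$, and suppose $a,c\in[m,\frac1n]$ for some $m>0$. Then $w\ge\frac{n-2}n$, so $\eta:=\alpha/w\le1$. By (7), the step before projection is

$$
a^+=\big(1-\eta(\rho+\varepsilon)\big)a+\eta\rho c,\qquad c^+=\eta a+(1-\eta)c.
$$

All four coefficients are nonnegative, and the two row sums are $1-\eta\varepsilon$ and $1$. Hence $a^+,c^+\in[(1-\varepsilon)m,\frac1n]$, and the projection has no effect. Starting from $m=\frac1{n+1}$, induction gives

$$
\|\theta^t-\theta^*\|\ge\frac{(1-\varepsilon)^t}{n+1}.
$$

Finally, $-\log(1-\varepsilon)\le\frac\varepsilon{1-\varepsilon}\le\frac1{n^2}$. Reaching distance $d$ therefore requires $t\ge n^2\log\frac1{(n+1)d}$. For $d\le(n+1)^{-2}$, this is at least $\frac12n^2\log\frac1d=\boxed{\Omega(n^2\log\tfrac1d)}$. $\square$
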